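# Optimal and near-optimal algorithms for equity-efficiency bicriteria location with squared Euclidean distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility affecting $n$ weighted residences is to be placed in a convex polygon with $m$ sides. Inequity is measured by the sum of absolute differences of the squared Euclidean distances. Efficiency is measured by the sum of these squared distances, which is minimized for an attractive facility and maximized for an obnoxious one. Ohsawa, Ozaki and Plastria (2008) solved both bicriteria problems in $O(n^5)$ time for fixed $m$. We show that the right exponent is four. On the real RAM, the attractive problem is solved in $O(n^4+m)$ time. The obnoxious tradeoff curve, with shared lists describing all its sites, is found in $O((n^4+m)2^{\alpha(n)}\log n)$ time, where $\alpha$ is the inverse Ackermann function. Conversely, with equal weights and residences allowed outside the polygon, either Pareto-set can need on the order of $n^4+m$ segments, and its tradeoff curve as many arcs. The attractive Pareto-set can also be traced in time nearly linear in $n$, $m$ and the number of pieces into which the residences' bisectors cut it, provided that only boundedly many bisectors pass through any point.

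Subject classification: Facilities planning: equity, continuous location. Programming: bicriteria. Analysis of algorithms: computational complexity

Area of review: Optimization

## 1 Introduction

A site that serves a population well on average may treat its members very unequally. Location analysts have therefore proposed many measures of inequality in distances: see Erkut (1993) and Marsh and Schilling (1994). Such a measure is rarely of use alone, and a planner needs to know how much efficiency each gain in equity costs.

Ohsawa, Ozaki and Plastria (2008) answered this question exactly in a continuous model. Their equity objective is the sum of absolute differences of squared Euclidean distances, and their efficiency objective is the quadratic Weber or anti-Weber function. For $n$ residences and a convex region with $m$ sides, they obtained the bicriteria plot and the Pareto-set of an attractive facility in $O(n^5+nm)$ time. For an obnoxious facility their bound is $O((n^4+m)(n+\log m))$. These are their Propositions 8, 9 and 10.

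Their approach builds on Ohsawa (2000), and is extended to quadratic ordered median objectives in Ohsawa et al. (2007). Nickel et al. (2005) treat multicriteria ordered median problems under polyhedral gauges. The unconstrained equity problem alone is a planar least absolute deviation problem with $O(n^2)$ terms, so the method of Zemel (1984) solves it in $O(n^2)$ time. For the two Pareto-sets, however, we know of no better upper bounds than those above, and of no nontrivial lower bound.

This work goes further in three respects.

First, the running times are reduced to $O(n^4+m)$ for the attractive facility and the plot, and to $O((n^4+m)2^{\alpha(n)}\log n)$ for the obnoxious facility. No general position is assumed. In the obnoxious case, sites that tie in both objectives are returned in shared lists.

Second, the exponent four cannot be lowered by any algorithm that lists the segments of a Pareto-set or the arcs of a tradeoff curve. One might expect a curve to meet only about $n^2$ of the cells formed by $O(n^2)$ bisectors, especially as these lines are controlled by just $n$ points. Yet there are equal-weight instances whose attractive Pareto-set has segments in about $n^4/256$ directions, and others whose obnoxious Pareto-set has at least about $n^4/512$ connected components. As the original model permits, their residences may lie outside the region.

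Third, the attractive Pareto-set can be traced without building the tessellation. If boundedly many bisectors pass through any point, each piece of the path costs logarithmic amortized time after a nearly linear initialization.

Several of our tools come from elsewhere. Following a piecewise linear solution path is standard in statistics (Rosset and Zhu 2007, Tibshirani and Taylor 2011), as is the convexity argument that a sign pattern never recurs (Mairal and Yu 2012). Walking in an arrangement with a dynamic intersection of halfplanes goes back to Edelsbrunner and Welzl (1986). Certifying an order by its neighbouring pairs is the kinetic technique of Basch et al. (1999). We merge envelopes as in Atallah (1985), and bound their size by a familiar subdivision argument: compare Har-Peled (1999). Finally, a thin bundle of parallel lines crossed many times also underlies the large planar sections of zonotopes in Bern et al. (1995) and Rörig et al. (2009). There the lines and their weights are free. Here all lines, their weights and the centroid must be generated by a number of residences that is only about the square root of the number of lines.

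Section 2 examines the two objectives and shows how freely they can be prescribed. Section 3 treats the bicriteria problems, giving localization results, algorithms and worst-case instances in turn. Section 4 states what remains open.

## 2 Single-Objective Problems

### 2.1 Equity model

Let $\mathbf p_1,\dots,\mathbf p_n$, $n\ge3$, be distinct residences with positive weights $\omega_i$ summing to one. The feasible region $\Omega$ is a compact convex polygon with nonempty interior, given by its $m$ vertices in cyclic order. Residences may lie outside $\Omega$. Running times refer to the real RAM, with unit cost for arithmetic, comparisons and square roots.

The equity objective is

$$F(\mathbf x)=\sum_{i}\sum_{j}\omega_i\omega_j\Big|\|\mathbf x-\mathbf p_i\|^2-\|\mathbf x-\mathbf p_j\|^2\Big|=\sum_{i<j}|\phi_{ij}(\mathbf x)|,$$

where $\phi_{ij}(\mathbf x)=2\omega_i\omega_j(\|\mathbf x-\mathbf p_j\|^2-\|\mathbf x-\mathbf p_i\|^2)$. Because

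$$\|\mathbf x-\mathbf a\|^2-\|\mathbf x-\mathbf b\|^2=2\Big\langle \mathbf b-\mathbf a,\ \mathbf x-\frac{\mathbf a+\mathbf b}2\Big\rangle, \tag{1}$$

each $\phi_{ij}$ is affine and vanishes on the bisector of $\mathbf p_i$ and $\mathbf p_j$. Thus $F$ is convex and piecewise linear.

The bisectors and the sides partition $\Omega$ into $O(n^4+m)$ relatively open convex *faces*, called *cells*, *edges* and *nodes*. On a face, the signs of all $\phi_{ij}$ are constant, and so is the set of sides containing the point.

**Proposition 1** *This tessellation, with the affine expression of $F$ on every cell, can be computed in $O(n^4+m)$ time.*

**Proof** Identify coincident bisectors by sorting. For each distinct line, store the sum of its functions $\pm\phi_{ij}$, signed so as to be positive on the same side. The arrangement of the lines takes $O(n^4)$ time (Edelsbrunner et al. 1986). Their intersections with $\partial\Omega$ are found by binary search in $O(n^2\log m)=O(n^4+m)$ time. Sorting these points along $\partial\Omega$ and splicing the boundary into the arrangement fits in the same bound.

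Compute $F$ on one cell in $O(n^2)$ time, and visit the other cells by a graph search. Crossing an edge adds or subtracts twice the function stored for its line, which takes constant time. ∎

### 2.2 Efficiency models

With $\bar{\mathbf p}=\sum_i\omega_i\mathbf p_i$ the centroid, the efficiency objective is

$$G(\mathbf x)=\sum_i\omega_i\|\mathbf x-\mathbf p_i\|^2=\|\mathbf x-\bar{\mathbf p}\|^2+G(\bar{\mathbf p}).$$

Its minimizer $\mathbf m^*$ on $\Omega$ is the projection of $\bar{\mathbf p}$, found in $O(n+m)$ time.

Suppose that $F$ is affine on a segment of a line $\ell$, with slope $\kappa\ne0$ per unit length. On that segment, for some constant $t_0$,

$$G=\frac{(F-t_0)^2}{\kappa^2}+\operatorname{dist}(\bar{\mathbf p},\ell)^2+G(\bar{\mathbf p}). \tag{2}$$

So $(F,G)$ maps the segment onto an arc of a parabola, and this parabola determines both $|\kappa|$ and $\operatorname{dist}(\bar{\mathbf p},\ell)$.

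### 2.3 Prescribing both objectives

The same residences define $F$ and $G$. We now show that five extra residences suffice to choose the centroid and the linear part of $F$ independently. For a finite set $P$, put

$$F_P(\mathbf x)=\sum_{\{\mathbf a,\mathbf b\}\subseteq P}\Big|\|\mathbf x-\mathbf a\|^2-\|\mathbf x-\mathbf b\|^2\Big|.$$

Up to a positive factor, this is the equity objective of $P$ with equal weights.

**Proposition 2** *Let a finite set $Q$, a region $\Omega$ and vectors $\mathbf c,\mathbf g\in\mathbb R^2$ be given. Five points can be added to $Q$ so that the resulting set $P$ has centroid $\mathbf c$, no bisector involving a new point meets $\Omega$, and $F_P-F_Q$ is affine on $\Omega$ with gradient $\mathbf g$.*

**Proof** Let $r=|Q|$, and let $\mathbf u$ be the sum of the points of $Q$. Suppose that the new points satisfy

$$\|\mathbf x-\mathbf z_1\|>\dots>\|\mathbf x-\mathbf z_5\|>\|\mathbf x-\mathbf a\|\qquad(\mathbf x\in\Omega,\ \mathbf a\in Q). \tag{3}$$

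Then no new bisector meets $\Omega$, and $F_P-F_Q$ is affine there with gradient

$$10\mathbf u-2r\sum_l\mathbf z_l-2\sum_l(6-2l)\mathbf z_l .$$

The centroid of $P$ is $(\mathbf u+\sum_l\mathbf z_l)/(r+5)$. The two requirements therefore prescribe just the sums $\sum_l\mathbf z_l$ and $\sum_l l\mathbf z_l$. Choose any five vectors with these two sums.

The sequence $(w_1,\dots,w_5)=(18,-17,-14,7,6)$ satisfies $\sum_l w_l=\sum_l lw_l=0$, so adding $(Rw_l,0)$ to each $\mathbf z_l$ changes neither sum. Since $|w_1|>\dots>|w_5|>0$, condition (3) holds for large $R$. ∎

Next we generate $2h^2$ prescribed lines from $4h$ points. With $N=h^2$, call

$$f(\mathbf x)=\langle\mathbf g,\mathbf x\rangle+\sum_{r=1}^2\sum_{l=0}^{N-1}\beta_r\,\big|\langle\boldsymbol\nu_r,\mathbf x\rangle-\varepsilon_r l\big| \tag{4}$$

a *grid function* if $\beta_r,\varepsilon_r>0$, $\boldsymbol\nu_r\neq\mathbf 0$ and $\beta_1\|\boldsymbol\nu_1\|\ne\beta_2\|\boldsymbol\nu_2\|$. A *$\delta$-perturbation* of $f$ replaces the coefficient of each of the $2N$ absolute values by a positive number within $\delta$ of it. The lines and the vector $\mathbf g$ stay fixed.

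**Proposition 3** *Let a grid function $f$, a region $\Omega$, a point $\mathbf c$, a number $\delta>0$ and an integer $n\ge4h+5$ be given. There are $n$ distinct residences of equal weight with centroid $\mathbf c$ for which $F$ coincides on $\Omega$ with a $\delta$-perturbation of $f$, up to a positive factor and an additive constant. Every bisector meeting $\Omega$ is one of the lines in (4).*

**Proof** Put $\mathbf e_r=\varepsilon_r\boldsymbol\nu_r/\|\boldsymbol\nu_r\|^2$. For large $T$, take the $4h$ points

$$\mathbf a_{ri}=2i\,\mathbf e_r-T\beta_r\boldsymbol\nu_r,\qquad \mathbf b_{rj}=2hj\,\mathbf e_r+T\beta_r\boldsymbol\nu_r\qquad(r=1,2;\ 0\le i,j<h).$$

By (1),

$$\|\mathbf x-\mathbf a_{ri}\|^2-\|\mathbf x-\mathbf b_{rj}\|^2=4T\Big(\beta_r+\frac{\varepsilon_r(hj-i)}{T\|\boldsymbol\nu_r\|^2}\Big)\big(\langle\boldsymbol\nu_r,\mathbf x\rangle-\varepsilon_r(i+hj)\big).$$

The number $i+hj$ takes each value $0,\dots,N-1$ once. After division by $4T$, these pairs give the absolute values in (4), with coefficients tending to $\beta_r$.

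All other bisectors miss $\Omega$ for large $T$. Indeed, two points $\mathbf a_{ri},\mathbf a_{ri'}$, or two points $\mathbf b_{rj},\mathbf b_{rj'}$, have a bisector at distance $T\beta_r\|\boldsymbol\nu_r\|+O(1)$ from the origin. Two points with different $r$ are at distances $T\beta_1\|\boldsymbol\nu_1\|+O(1)$ and $T\beta_2\|\boldsymbol\nu_2\|+O(1)$ from every point of $\Omega$, and these distances differ.

Add $n-4h-5$ further points one at a time, each so remote that its bisectors miss $\Omega$. Every pair whose bisector misses $\Omega$ contributes an affine function there. Proposition 2 now sets the total linear part to $4T\langle\mathbf g,\mathbf x\rangle$ and the centroid to $\mathbf c$. ∎

## 3 Biobjective Problems

### 3.1 Formulation

The attractive and the obnoxious problem are, respectively,

$$\min_{\mathbf x\in\Omega}\{F(\mathbf x),G(\mathbf x)\}\qquad\text{and}\qquad\min_{\mathbf x\in\Omega}\{F(\mathbf x),-G(\mathbf x)\}.$$

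Their Pareto-sets $E_+^*$ and $E_-^*$ consist of the sites at which neither objective can be improved without worsening the other. The images $(F,G)(E_\pm^*)$ are the *tradeoff curves*, and $(F,G)(\Omega)$ is the *bicriteria plot*. The propositions below establish the following result.

**Theorem** *In the setting of Section 2.1:*

*(a) $E_+^*$ is a polygonal path with $O(n^4+m)$ segments. This path, its tradeoff curve, and the bicriteria plot as a union of domains can be computed in $O(n^4+m)$ time.*

*(b) $E_+^*$ and its tradeoff curve can also be computed in $O((n+m+k)\log(n+m))$ time. Here $k$ counts the ends of the segments into which the tessellation cuts $E_+^*$, each with multiplicity one plus the number of pairs of residences equidistant from it.*

*(c) The obnoxious tradeoff curve consists of $O((n^4+m)2^{\alpha(n)})$ parabolic arcs and points. It can be computed in $O((n^4+m)2^{\alpha(n)}\log n)$ time, together with shared lists giving, for each arc or point, all edges and nodes that carry its sites.*

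*(d) There is a constant $c>0$ such that, for all $n\ge21$ and $m\ge4$, each of the two problems has an instance with $n$ equal weights and at most $m$ sides in which the Pareto-set is not a union of fewer than $c(n^4+m)$ segments and points, and the tradeoff curve contains arcs of at least $c(n^4+m)$ different parabolas.*

### 3.2 Localization results

#### 3.2.1 Obnoxious facility

For $t\in F(\Omega)$, let $U(t)=\max\{G(\mathbf x):\mathbf x\in\Omega,\ F(\mathbf x)=t\}$. A site with $F(\mathbf x)=t$ belongs to $E_-^*$ exactly when

$$G(\mathbf x)=U(t)\quad\text{and}\quad U(t')<U(t)\ \text{ for all } t'<t \text{ in } F(\Omega). \tag{5}$$

An *item* is a node, or an edge on which $F$ is not constant. Any point outside the items is interior to a segment on which $F$ is constant. Since $G$ is strictly convex, $U(t)$ is attained only on items. This is the argument of Proposition 5 in Ohsawa et al. (2008).

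The *range* $F(e)$ of an item $e$ is a point or an open interval. On $e$ we have $G=q_e(F)$, where $q_e$ is the quadratic (2) for an edge and a constant for a node.

A *chain* is a list of items whose ranges run from left to right and are disjoint, except that several nodes may have the same value. The items can be partitioned into $O(n^2)$ chains in $O(n^4+m)$ time, as follows. Each bisector gives at most two chains, because $F$ is convex. The bisectors cut $\partial\Omega$ into $O(n^2)$ convex arcs, on each of which $F$ agrees with an affine function, so each arc gives at most three chains. An item that occurs more than once is kept only once.

For a union $S$ of chains, containing $|S|$ items, let

$$U_S(t)=\max\{q_e(t):e\in S,\ t\in F(e)\},$$

with $\max\emptyset=-\infty$, and let $A_S(t)$ be the set of items attaining this maximum. Call $t$ *critical* if it is an endpoint of a range in $S$, or if $A_S(t)$ contains two edges with different polynomials. There are finitely many critical values, and $A_S$ is constant between consecutive ones.

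We use the following known bound. The upper envelope of $r$ continuous functions, each defined on an interval, whose graphs meet pairwise at most twice, has $O(r2^{\alpha(r)})$ breakpoints (Agarwal et al. 1989, Sharir and Agarwal 1995).

**Proposition 4** *The number of critical values of $S$ is $O(|S|\,2^{\alpha(n)})$.*

**Proof** There are at most $2|S|$ endpoints. Call the other critical values *ties*. A tie may be a mere tangency, so we first turn the ties into breakpoints.

Replace each edge polynomial $q_e$ by $q_e-\epsilon\gamma_e$, where $\gamma_e$ is its leading coefficient. Surround the ties by disjoint closed intervals, each containing no other critical value. For small $\epsilon>0$, the top polynomials at the ends of these intervals remain on top. If they differ at the two ends of an interval, the perturbed envelope has a breakpoint inside it.

Otherwise one polynomial $q$ was on top throughout the interval. Another polynomial $q'$ attaining the maximum at the tie $t_0$ then satisfies $q-q'=\gamma(t-t_0)^2$ with $\gamma>0$. After the perturbation, $q'$ exceeds $q$ at $t_0$ by $\epsilon\gamma$, so there is again a breakpoint inside the interval.

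It remains to count the breakpoints of the perturbed envelope. Sort the endpoints of the ranges with multiplicity, and cut the axis at every $n^2$-th one. This gives $O(1+|S|/n^2)$ open windows. The range of an edge meeting a window either ends in it or spans it, and at most one edge per chain spans it. Hence each window meets $O(\min\{n^2,|S|\})$ edges.

Within a window, unite overlapping arcs of the same polynomial. The resulting arcs meet pairwise at most twice. Summing the quoted bound over the windows, and using $\alpha(O(n^2))\le\alpha(n)+O(1)$, proves the claim. ∎

#### 3.2.2 Attractive facility

For $\lambda\ge0$, let $\mathbf x(\lambda)$ be the unique minimizer on $\Omega$ of

$$\tfrac12\|\mathbf x-\bar{\mathbf p}\|^2+\lambda F(\mathbf x). \tag{6}$$

Write $\partial F(\mathbf v)$ for the subdifferential and $\mathcal N(\mathbf v)$ for the normal cone of $\Omega$. A feasible point $\mathbf v$ equals $\mathbf x(\lambda)$ exactly when

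$$\bar{\mathbf p}-\mathbf v\in\lambda\,\partial F(\mathbf v)+\mathcal N(\mathbf v). \tag{7}$$

For $\lambda>0$ the right side is $\lambda D(\mathbf v)$, where $D=\partial F+\mathcal N$. On a cell, $D$ consists of the gradient. On an interior edge it is the segment joining the gradients of the two adjacent cells. On a boundary edge it is the halfline from the adjacent gradient in the outer normal direction.

**Proposition 5** *The map $\mathbf x(\cdot)$ is continuous. For each face $\sigma$, the set $J_\sigma=\{\lambda:\mathbf x(\lambda)\in\sigma\}$ is an interval, possibly empty, on which $\mathbf x(\cdot)$ is affine. The map is eventually constant, and its image is $E_+^*$.*

**Proof** Adding the strong convexity inequalities for (6) at $\lambda$ and $\lambda'$ gives

$$\|\mathbf x(\lambda)-\mathbf x(\lambda')\|^2\le(\lambda-\lambda')\big(F(\mathbf x(\lambda'))-F(\mathbf x(\lambda))\big).$$

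Since $F$ is Lipschitz, so is $\mathbf x(\cdot)$.

The convex sets $\partial F$ and $\mathcal N$ are constant on $\sigma$. The pairs $(\mathbf v,\lambda)\in\sigma\times[0,\infty)$ satisfying (7) therefore form a convex set. This set is the graph of $\mathbf x(\cdot)$ over $J_\sigma$, which proves the second claim.

One of the finitely many intervals is unbounded. On it $\mathbf x(\cdot)$ is affine and bounded, hence equal to a constant $\mathbf x_\infty$. Letting $\lambda\to\infty$ shows that $\mathbf x_\infty$ minimizes $F$.

Each $\mathbf x(\lambda)$ is Pareto-optimal by uniqueness. Conversely, if $\mathbf v\in E_+^*$, then $G(\mathbf x(0))\le G(\mathbf v)\le G(\mathbf x_\infty)$, so $G(\mathbf v)=G(\mathbf x(\lambda))$ for some $\lambda$. Both points are Pareto-optimal, so their $F$-values agree too. Uniqueness gives $\mathbf v=\mathbf x(\lambda)$. ∎

Thus $E_+^*$ is a simple polygonal path that never returns to a face it has left. In particular, it has $O(n^4+m)$ segments.

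### 3.3 Constructing the bicriteria plot

As in Ohsawa et al. (2008), the plot is delivered as a union of domains with given boundaries.

**Proposition 6** *The bicriteria plot can be constructed in $O(n^4+m)$ time.*

**Proof** Apply Proposition 1. If $F$ is constant on a cell, the image of the cell is a vertical segment. Otherwise, cut the closed cell along the whole line through $\bar{\mathbf p}$ parallel to the gradient. On each part, $F$ determines the coordinate along this line, and $G$ then determines the distance from it. So $(F,G)$ is a homeomorphism on each part, and the image is the domain enclosed by the images of its sides. These are arcs (2) or vertical segments. The work is linear in the number of edges of the cell. ∎

### 3.4 Determination of the Pareto-sets

#### 3.4.1 Attractive facility

Suppose that the path has reached $\mathbf v=\mathbf x(\lambda_0)$, and let $\mu(\mathbf v)$ be the number of pairs of residences equidistant from $\mathbf v$. Define the *local problem* at $\mathbf v$ by changing (6) in two ways. Each term $|\phi_{ij}|$ with $\phi_{ij}(\mathbf v)\ne0$ is replaced by the affine function that equals it near $\mathbf v$, and all side constraints not tight at $\mathbf v$ are dropped.

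The two convex problems coincide near $\mathbf v$. Hence the local minimizer $\tilde{\mathbf x}(\lambda)$ equals $\mathbf v$ exactly when $\mathbf x(\lambda)$ does.

Draw the bisectors and sides through $\mathbf v$, together with a horizontal and a vertical line through it. They divide the local feasible region into $\mathbf v$ and $O(1+\mu(\mathbf v))$ open rays and sectors $\tau$. The first two claims of Proposition 5 hold for this subdivision, with the same proof. Let $\tilde J_\tau$ be the corresponding intervals.

Given the gradients of the sectors, the positive part of each $\tilde J_\tau$ is found in constant time. In a sector with gradient $\mathbf g$, the only candidate for $\tilde{\mathbf x}(\lambda)$ is $\bar{\mathbf p}-\lambda\mathbf g$. On a ray bounding that sector, it is the projection of this point on the line of the ray. Membership of the candidate in $\tau$, together with (7), amounts to a constant number of linear conditions on $\lambda$.

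No $\tilde J_\tau$ contains $\lambda_0$. If none lies to its right, the path ends at $\mathbf v$. Otherwise the first interval to the right is open at its left end, by continuity. It therefore has endpoints $\lambda_1<\lambda_2\le\infty$, and on it

$$\tilde{\mathbf x}(\lambda)=\mathbf v+(\lambda-\lambda_1)\mathbf d,\qquad \mathbf d\ne\mathbf 0.$$

Let $\sigma$ be the face containing $\mathbf v+\rho\mathbf d$ for small $\rho>0$, and let $\rho^*$ be the value at which this ray leaves $\sigma$. Condition (7) on $\sigma$ is the same as the local condition on $\tau$. Consequently

$$\mathbf x(\lambda_1+\rho)=\mathbf v+\rho\mathbf d\qquad\text{for }0\le\rho\le\min\{\rho^*,\lambda_2-\lambda_1\}.$$

Beyond this range the affine formula leaves $\sigma$ or violates (7). By Proposition 5, the path has then left $\sigma$ for good. This justifies the following procedure.

**Algorithm 1**

Step 1. Set $\mathbf v=\mathbf m^*$ and $\lambda_0=0$.

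Step 2. Solve the local problem at $\mathbf v$. Stop if the path ends there, and otherwise obtain $\lambda_1,\lambda_2,\mathbf d$.

Step 3. Find $\rho^*$, and set $\rho=\min\{\rho^*,\lambda_2-\lambda_1\}$.

Step 4. Output the segment from $\mathbf v$ to $\mathbf v+\rho\mathbf d$ and its image. Replace $(\mathbf v,\lambda_0)$ by $(\mathbf v+\rho\mathbf d,\lambda_1+\rho)$, and return to Step 2.

**Proposition 7** *The set $E_+^*$ and its tradeoff curve can be found in $O(n^4+m)$ time.*

**Proof** Build the tessellation of Proposition 1, and locate $\mathbf m^*$ by inspecting all faces. Step 2 reads the gradients around $\mathbf v$ from the tessellation. It takes time proportional to the degree if $\mathbf v$ is a node, and constant time otherwise. Step 3 inspects the boundary of $\sigma$. No point $\mathbf v$ and no face $\sigma$ is processed twice, so the total is linear in the size of the tessellation. ∎

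The tessellation can also be avoided. Let $k=\sum_{\mathbf v}(1+\mu(\mathbf v))$, summed over the points processed in Step 2. If $\mu$ is bounded, then $k$ is at most a constant times one plus the number of segments output. For residences in general position, $\mu\le3$.

We need Theorem 1 of Jacob and Brodal (2019): a planar set of at most $r$ points can be maintained under insertions and deletions in $O(\log r)$ amortized time, with extreme-point and tangent queries on its convex hull in $O(\log r)$ time. By point-line duality, the same bounds hold for a set of halfplanes and the following queries:

(i) given a point of their intersection, find a halfplane whose boundary contains it, if there is one;

(ii) given a ray from an interior point of their intersection, find the first boundary that it hits.

Upper and lower halfplanes are stored separately, vertical ones are kept in search trees, and duplicates are stored once with a list.

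**Proposition 8** *The set $E_+^*$ and its tradeoff curve can be found in $O((n+m+k)\log(n+m))$ time.*

**Proof** We maintain an order $\pi$ of the residences by nondecreasing distance from $\mathbf v$, and the affine function $F_\pi=\sum\phi_{ij}$, summed over all pairs with $i$ before $j$. We also store the $m$ halfplanes of $\Omega$ and the $n-1$ halfplanes $\phi_{ij}\ge0$ for which $j$ immediately follows $i$.

The coefficient of $\|\mathbf x-\mathbf p_i\|^2$ in $F_\pi$ is $2\omega_i$ times the total weight before $i$ minus the total weight after $i$. So prefix sums give $F_\pi$, and the initialization takes $O((n+m)\log(n+m))$ time.

In Step 2, use (i) to find and delete all halfplanes tight at $\mathbf v$. There are at most $\mu(\mathbf v)+2$ of them. They identify the tight sides and the blocks of equidistant residences in $\pi$, and hence all $\mu(\mathbf v)$ tied pairs. The local equity function is

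$$F_\pi+\sum\big(|\phi_{ij}|-\phi_{ij}\big),$$

where the sum is over tied pairs with $i$ before $j$. Sorting their lines by angle and sweeping around $\mathbf v$ gives the gradients of all sectors.

Once $\mathbf d$ is known, sort each block by $\langle\mathbf d,\mathbf v-\mathbf p_i\rangle$. Only tied pairs can change order, so $O(\mu(\mathbf v))$ terms of $F_\pi$ and $O(\mu(\mathbf v))$ halfplanes change. For the new order, every halfplane tight at $\mathbf v$ contains the whole ray $\mathbf v+\rho\mathbf d$.

Apply (ii) to the halfplanes that are not tight at $\mathbf v$, and then insert the tight ones. Between $\mathbf v$ and the point hit, the distance difference of each consecutive pair is either always zero or always positive. Thus all $\phi_{ij}$ keep their signs, and no new side is reached. At the point hit, a new tie or side appears. The query therefore returns $\rho^*$.

An iteration takes $O((1+\mu(\mathbf v))\log(n+m))$ amortized time. Since $F=F_\pi$ on the segment just found, its image follows from (2). ∎

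#### 3.4.2 Obnoxious facility

The *table* of a union $S$ of chains lists in order its critical values and the open intervals between them. Each entry records $U_S$ and $A_S$, and each critical value is marked as an endpoint or a tie.

A union of two disjoint nonempty sets is stored as a record pointing to both. It is created in constant time, and can be read in time proportional to its number of elements. This allows many edges to share an arc of the tradeoff curve, as may happen with symmetric data.

**Algorithm 2**

Step 1. Build the tessellation and partition its items into $O(n^2)$ chains.

Step 2. Write down the table of each chain.

Step 3. Merge the tables in pairs, round by round, until one remains.

Step 4. Scan this table from left to right, retaining the values $t$ that satisfy the second condition in (5).

**Proposition 9** *Algorithm 2 runs in $O((n^4+m)2^{\alpha(n)}\log n)$ time. It returns the obnoxious tradeoff curve as $O((n^4+m)2^{\alpha(n)})$ arcs and points. For each of them, all segments or points of $E_-^*$ mapped onto it can then be listed in time proportional to their number.*

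**Proof** Steps 1 and 2 take $O(n^4+m)$ time, since each chain is already sorted. Among nodes of a chain with equal $F$, we keep those with largest $G$.

To merge the tables of $S_1$ and $S_2$, overlay them and compare the two polynomials on each common interval. On every resulting point or interval, the new set of maximizers is $A_{S_1}$, $A_{S_2}$ or their union. A value that is not an endpoint is a tie exactly when the maximum is attained by a table in which it was a tie, or by both tables with different polynomials. We can thus delete all noncritical division points and join the adjacent intervals. The merge takes time linear in the sizes of the two tables.

The sets $S$ in one round are disjoint. By Proposition 4, the round takes $O((n^4+m)2^{\alpha(n)})$ time, and there are $O(\log n)$ rounds.

The final table describes $U$. In Step 4 we keep the supremum of its earlier values, and whether that supremum is attained. On each open interval $U$ is a strictly convex quadratic, so the retained values form at most one subinterval, found in constant time. By (5), the corresponding sites are obtained by inverting $F$ on each item recorded for that entry. ∎

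### 3.5 Size of the Pareto-sets

Write $\mathbf x=(s,y)$ and $N=h^2$. Both constructions put the centroid at $(-L,0)$ and use Proposition 3 with $\delta=1/L$. Limits are taken as $L\to\infty$ with $h$ fixed. We ignore the positive factor and the additive constant in $F$, which affect neither the Pareto-sets nor the number of parabolas.

#### 3.5.1 Attractive facility

**Proposition 10** *For $h\ge2$ and $n\ge4h+5$, there is an instance with $n$ equal weights and a square region in which $E_+^*$ contains segments in $(N-1)^2$ different directions, and the tradeoff curve contains arcs of $(N-1)^2$ different parabolas.*

**Proof** Let $\varepsilon=1/(4N)$ and $\Omega=[-2N,2N]^2$, and take the grid function

$$f(s,y)=\langle\mathbf g,\mathbf x\rangle+\frac12\sum_{l=0}^{N-1}|s+y-l|+\frac\varepsilon4\sum_{l=0}^{N-1}|s+2y-\varepsilon l|.$$

For $0\le i,j\le N-2$, its lines bound the cell

$$C_{ij}=\{\,i<s+y<i+1,\quad \varepsilon j<s+2y<\varepsilon(j+1)\,\}\subset\Omega.$$

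Raising $i$ by one adds $(1,1)$ to the gradient, and raising $j$ by one adds $(\varepsilon/2,\varepsilon)$. We may therefore choose $\mathbf g$ so that the gradient on $C_{ij}$ is

$$\big(i+\tfrac{\varepsilon j}2,\ -y_{ij}\big),\qquad\text{where } y_{ij}=-i-\varepsilon j-\tfrac12 .$$

On $C_{ij}$, the coordinate $y=(s+2y)-(s+y)$ ranges over the interval $(\varepsilon j-i-1,\ \varepsilon(j+1)-i)$. This interval contains $y_{ij}$, because $2\varepsilon j<1/2$. Fix a point $(s_{ij},y_{ij})\in C_{ij}$.

Proposition 3 provides an instance with $\bar{\mathbf p}=(-L,0)$ and $F=-Ls+f_L$ on $\Omega$, where $f_L$ is a $(1/L)$-perturbation of $f$. The gradient of $F$ on $C_{ij}$ is

$$\mathbf g_{ij}=\big(-L+i+\tfrac{\varepsilon j}2+o(1),\ -y_{ij}+o(1)\big).$$

The ray $\bar{\mathbf p}-\lambda\mathbf g_{ij}$ reaches abscissa $s_{ij}$ at $\lambda=1+o(1)$, with ordinate $y_{ij}+o(1)$. For large $L$ it therefore meets the open cell $C_{ij}$ in a segment, simultaneously for all $i,j$. The points of this segment satisfy (7), so they belong to $E_+^*$.

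The slope of the ray, multiplied by $L$, tends to $y_{ij}$, and these numbers are pairwise distinct. Hence the directions are distinct for large $L$. Likewise the numbers $\|\mathbf g_{ij}\|=L-i-\varepsilon j/2+o(1)$ are distinct, and by (2) so are the parabolas. ∎

The sites just found minimize (6) over the whole plane. The conclusion thus remains true if the square is enlarged to contain all residences.

#### 3.5.2 Obnoxious facility

Here the best site steps through a thin bundle of parallel lines, and does so afresh in each of $N-1$ horizontal strips.

**Proposition 11** *For even $h\ge4$ and $n\ge4h+5$, there is an instance with $n$ equal weights and a square region in which $E_-^*$ has at least $(N-1)(N/2-3)$ connected components, and the tradeoff curve contains arcs of at least as many different parabolas.*

**Proof** Let $\varepsilon=1/N^2$ and $\Omega=[-1,N]^2$, and take the grid function

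$$f(s,y)=\frac{N-1}2\,y+\frac12\sum_{l=0}^{N-1}|y-l|+\frac1N\sum_{l=0}^{N-1}|y-s-\varepsilon l|.$$

Let $\ell_l$ be the line $y=s+\varepsilon l$. Proposition 3 provides an instance with $\bar{\mathbf p}=(-L,0)$ and $F=Ls+f_L$ on $\Omega$, where $f_L$ is a $(1/L)$-perturbation of $f$.

*Reduction to one variable.* The values and slopes of $f_L$ on $\Omega$ are bounded independently of $L$. So for large $L$, both $F$ and $G$ are strictly increasing in $s$. For $t\in[0,N-1]$, the level set $\{F=Lt\}$ meets every horizontal chord of $\Omega$ exactly once, at $s=t+O(1/L)$.

Any site with $F<Lt$ can be moved to the right onto this level set, strictly increasing $G$. Hence the Pareto-optimal sites at level $Lt$ are exactly the maximizers of $G$ on the level set, and in particular they exist. On the level set,

$$\tfrac12\|\mathbf x-\bar{\mathbf p}\|^2=\tfrac12L^2+Lt+\tfrac12s^2-\big(f_L(s,y)-\tfrac12y^2\big).$$

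Put $H(t,y)=f(t,y)-y^2/2$. Maximizing $G$ on the level set means minimizing over $y\in[-1,N]$ a function that converges to $H(t,y)-t^2/2$, uniformly in $(t,y)$. We conclude:

(∗) If $L\to\infty$ and $t_L\to t$ in $[0,N-1]$, then every limit point of Pareto-optimal sites at levels $Lt_L$ has the form $(t,y)$, with $y$ minimizing $H(t,\cdot)$.

*The minimizers of $H$.* Away from the grid lines,

$$\frac{\partial H}{\partial y}(t,y)=\Big(\lfloor y\rfloor+\frac12-y\Big)+\frac1N\sum_{l=0}^{N-1}\operatorname{sgn}(y-t-\varepsilon l).$$

The first term has absolute value at most $1/2$. The second equals $-1$ for $y<t$ and $+1$ for $y>t+\varepsilon(N-1)$. So all minimizers lie in $[t,t+1/N)$.

For $0\le i\le N-2$ and $N/4\le j\le 3N/4-2$, define

$$K_i=\Big[i+\frac1N,\ i+1-\frac3N\Big],\qquad t_{ij}=i+\frac{2j+1}N-\frac12 .$$

The values $t_{ij}$ lie in $K_i$, and the first and last of them are its endpoints. For $t\in K_i$, all minimizers satisfy $i<y<i+1$.

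Now take $t=t_{ij}$ and $u=y-t\in(\varepsilon l,\varepsilon(l+1))$, with $0\le l\le N-2$. The derivative becomes

$$\frac{\partial H}{\partial y}=\frac{2(l-j)+1}N-u .$$

Since $0<u<1/N$, it is negative for $l<j$ and positive for $l\ge j$. So the unique minimizer is $y=t_{ij}+\varepsilon j$, which gives a point of $\ell_j$.

*Counting components.* By (∗) and compactness, for large $L$ all Pareto-optimal sites with $F/L\in K_i$ lie in the interior of $\Omega$ and in the strip $i<y<i+1$. They lie on items, and the only bisectors there are the parallel lines $\ell_l$. Thus, for some $\eta>0$ and all large $L$:

(A) every site of $E_-^*$ with $F/L\in K_i$ lies on one of the lines $\ell_l$;

(B) if moreover $|F/L-t_{ij}|\le\eta$, this line is $\ell_j$.

Indeed, if (B) failed for every $\eta$, there would be sites on lines other than $\ell_j$ with $L\to\infty$ and $F/L\to t_{ij}$, contradicting (∗).

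Fix such an $L$. For $N/4<j<3N/4-2$, set

$$Z_{ij}=\{\mathbf x\in E_-^*\cap\ell_j:\ F(\mathbf x)/L\in K_i\}.$$

These $(N-1)(N/2-3)$ sets are disjoint and closed in $E_-^*$, and they are nonempty by (B). Applying (B) at the endpoints of $K_i$ shows that $F/L$ is interior to $K_i$ at every point of $Z_{ij}$. By (A), all nearby points of $E_-^*$ then lie on $\ell_j$, so $Z_{ij}$ is also open in $E_-^*$. Each $Z_{ij}$ therefore contains a connected component.

Finally, (B) shows that the tradeoff curve contains an arc coming from $\ell_j\cap\{i<y<i+1\}$. The slope of $F$ along this edge is positive, independent of $j$, and strictly increasing in $i$. The distance $(L-\varepsilon j)/\sqrt2$ from $\bar{\mathbf p}$ to $\ell_j$ determines $j$. By (2), the parabolas are all different. ∎

#### 3.5.3 Dependence on the region

**Proposition 12** *For $n\ge6$ and $m\ge4$, there is an instance with $n$ equal weights and $m$ sides in which each Pareto-set contains at least $m/4-1$ sides of $\Omega$, mapped to different parabolas.*

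**Proof** Let $\Omega$ be a regular $m$-gon inscribed in the unit circle. Start from $n-5$ points whose bisectors miss $\Omega$. By Proposition 2 we may arrange that $F=s$ on $\Omega$ and $\bar{\mathbf p}=(0,-L)$, with $L$ large.

Consider a side whose outer normal $\boldsymbol\nu$ has two negative coordinates. For each point $\mathbf v$ on it, the equation $\bar{\mathbf p}-\mathbf v=\lambda(1,0)+\rho\boldsymbol\nu$ has a solution with $\lambda,\rho>0$. By (7), the side lies in $E_+^*$.

On every vertical chord, $G$ is largest at the top. The upper sides of positive slope begin at the least value of $s$, and $G$ strictly increases along them. By (5), they lie in $E_-^*$.

Each family has at least $m/4-1$ sides, along which $F$ has different absolute slopes. Now apply (2). ∎

**Proof of the Theorem** Part (a) follows from Propositions 5, 6 and 7, part (b) is Proposition 8, and part (c) is Proposition 9. For (d), let $h$ be the largest even integer with $4h+5\le n$. Use Propositions 10 and 11 when $m\le n^4$, and Proposition 12 otherwise. ∎

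## 4 Concluding remarks

For an attractive facility, the worst-case size of the Pareto-set and the time needed to list it are both $\Theta(n^4+m)$. The bound for the bicriteria plot is also optimal among methods that list boundary arcs, because the tradeoff curve lies on the boundary of the plot.

For an obnoxious facility the exponent is settled, but a small gap remains. The upper and lower bounds for the tradeoff curve differ by a factor $2^{\alpha(n)}$ in size and by a factor $2^{\alpha(n)}\log n$ in time. We also have no analogue of Proposition 8 in this case. Since $E_-^*$ may jump between distant edges, a local walk does not suffice.

Our worst-case instances consist of tight clusters and a few remote points, and Proposition 11 uses residences outside the feasible region. It would be useful to know the size of $E_-^*$ when all residences lie in $\Omega$, and the expected sizes of both Pareto-sets for randomly placed residences. Any subquartic bound on $k$ would give a subquartic running time at once through Proposition 8.
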